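# Resolution of the ℓ1 Criterion for Complex Sinusoids With Arbitrary Frequencies and Phases

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $\ell_1$ criterion is known to recover complex sinusoids that are well separated, or that are all in phase. We consider arbitrary frequencies and phases, with a continuous (gridless) dictionary. For noiseless regular samples, we determine the length of the window needed by each individual signal up to a factor 5, by means of one explicit inequality between two $P\times P$ matrices, where $P$ is the number of sinusoids. We also give a closed-form expression in terms of divided differences of the phase factors. It is accurate up to a factor of order $\sqrt{\log 2P}$, and this order is sharp. Doubling the window suffices to denoise the signal, in white Gaussian noise, at the rate known for separated frequencies. A constant multiple of the window suffices for irregular samples with gaps at most one, if the signal and the dictionary are confined to the angular frequencies $[-1,1]$. Finally, two sinusoids are recovered from four or more noiseless regular samples if and only if they are in phase at some instant of the window.

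**Index Terms**—Atomic norm, complex data, interpolation, sparse representations, spectral analysis, super-resolution.

## I. INTRODUCTION

A standard way to decompose a vector $b$ of $n$ samples into a few sinusoids is to solve

$$\min_\mu\ \tfrac12\|A\mu-b\|_2^2+h\|\mu\|_1,\qquad h>0, \tag{1}$$

or, in the absence of noise,

$$\min_\mu\ \|\mu\|_1\quad\text{subject to}\quad A\mu=b. \tag{2}$$

The columns of $A$ are sampled complex exponentials, and $\mu$ carries the amplitudes and phases.

Fuchs [1] analyzed a reweighted least-squares iteration for (1), with a finite dictionary and real or complex data. In one of his simulations it separates two sinusoids at half the Rayleigh distance. The two sinusoids have a common initial phase, a choice presented as a convenience. He also points to irregular sampling as a setting that favors the approach. This raises a question about the criterion itself: which sums of sinusoids does it recover, and what part do the phases play?

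The available answers concern two extreme situations. Let $n=2N+1$. If the angular frequencies are separated by $4\pi/N$ and $N$ is large enough, (2) succeeds for all phases [2]. The constant was lowered to $2.52\pi$ in [3], and asymptotically it cannot be taken below $2\pi$ [4]. Under a separation condition, (1) is also a nearly minimax denoiser [5].

If instead all the amplitudes are positive, $N\ge P$ suffices for $P$ sinusoids, however close they are [6], [7]. Stability in that case is studied in [8], [9]. Close components of opposite signs cannot be recovered [10], [11], and some other special configurations are solved in [12], [13]. We know of no explicit condition that is both necessary and sufficient, even up to a constant factor in $N$, for general frequencies and phases.

We give such a condition. It applies to any number of sinusoids, clustered in any way and at any number of scales.

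Several of our tools are borrowed. Lemma 2 uses the polynomial of quantum amplitude amplification [14]. The necessity of the matrix test is the usual argument for Pick matrices [15], and its converse combines Douglas' factorization [16] with a Berezin symbol. The use of Bernstein's inequality to limit resolution appears in [11]. Divided differences are a classical device for clusters of bounded size in nonharmonic Fourier series [17]. Sections III-C and III-E follow ideas of Beurling and Malliavin [18], together with a standard discretization of potentials [19].

Section II states the problem and its optimality conditions. Section III contains the two characterizations. Section IV treats noisy and irregular samples. Section V solves the case of two sinusoids exactly and returns to the simulation of [1].

## II. PROBLEM FORMULATION

### A. Criterion

The sampling instants are $t=-N,\dots,N$. Except in Section V-A, $N$ is a positive integer. The unknown $\mu$ is a complex measure on $\mathbb R/2\pi\mathbb Z$, with total variation $\|\mu\|_1$, and

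$$(A\mu)_t=\int e^{i\omega t}\,d\mu(\omega),\qquad (A^*y)(\omega)=\sum_t y_te^{-i\omega t}.$$

The signal is

$$\mu_o=\sum_{j=1}^P c_js_j\delta_{\omega_j},\qquad c_j>0,\quad |s_j|=1,\quad \omega_1<\dots<\omega_P<\omega_1+2\pi .$$

Thus $s_j$ is the phase factor of the $j$th sinusoid at the center of the window.

We say that $\mu_o$ is *recovered* if it is the unique optimum of (2) for $b=A\mu_o$. Increasing $N$ only adds constraints, so it preserves recovery. We denote by $N_o$ the smallest $N$ for which $\mu_o$ is recovered. Recovery in this sense implies recovery on every grid that contains the $\omega_j$.

We write $\mathcal P_d$ for the trigonometric polynomials of degree at most $d$, and $\|q\|$ for the maximum of $|q|$ on $\mathbb R$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

We use Bernstein's inequality $\|q^{(k)}\|\le d^k\|q\|$ for $q\in\mathcal P_d$ [20]. Combined with the Hermite–Genocchi formula, it bounds the divided differences of $q$ at real points:

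$$k!\,|q[x_0,\dots,x_k]|\le d^k\|q\|. \tag{3}$$

### B. Optimality Conditions

A *certificate* is a trigonometric polynomial $q$ with $\|q\|\le1$ and $q(\omega_j)=s_j$ for all $j$. The following lemma is standard; see [2], [7], [12].

*Lemma 1:* If $\mu_o$ is recovered, then $\mathcal P_N$ contains a certificate and $P\le 2N$. If $\mathcal P_N$ contains a certificate and $P\le\lceil N\rceil$, then $\mu_o$ is recovered.

*Proof:* The optimal value of (2) is a norm of $b$, whose dual norm is $\|A^*y\|$. It therefore equals $\Re(y^*b)=\Re\int\bar q\,d\mu_o$ for some $q=A^*y$ with $\|q\|\le1$. If $\mu_o$ is optimal, this forces $q(\omega_j)=s_j$.

Conversely, let $q\in\mathcal P_N$ be a certificate. Every feasible $\mu$ satisfies $\|\mu\|_1\ge\Re\int\bar q\,d\mu=\|\mu_o\|_1$, with equality exactly when $\mu=q|\mu|$. There are two cases.

If $|q|\not\equiv1$, the nonnegative polynomial $1-|q|^2\in\mathcal P_{2N}$ has at most $2N$ distinct zeros. They carry every optimum, and the associated columns of $A$ are independent. Hence $P\le2N$ and the optimum is unique.

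If $|q|\equiv1$, then $q$ is a multiple of $e^{-i\omega t_0}$ for a sampling instant $t_0$. The optima then correspond to the positive measures that have the same trigonometric moments as $|\mu_o|$ up to order $d=N+|t_0|$. By Carathéodory's theorem, there is only one such measure if and only if $P\le d$. Since $\lceil N\rceil\le d\le2N$, both claims follow. $\square$

### C. From Bounded Interpolants to Certificates

The constraint $\|q\|\le1$ is difficult because it leaves no slack at the $\omega_j$. It can be relaxed at the price of a constant factor in the degree.

*Lemma 2:* Let $q\in\mathcal P_d$ satisfy $q(\omega_j)=s_j$ for all $j$. Let $k$ be a positive odd integer with $\|q\|\sin(\pi/2k)\le1$. Then $\mathcal P_{kd}$ contains a certificate. In particular, $k=3$ is admissible when $\|q\|\le2$.

*Proof:* Write $\sin k\theta=\sin\theta\;U(\sin^2\theta)$, where $U$ is a polynomial of degree $(k-1)/2$. With $\gamma=\sin(\pi/2k)$, set

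$$Q=\gamma\,q\;U(\gamma^2|q|^2)\in\mathcal P_{kd}.$$

If $\gamma|q(\omega)|=\sin\theta$, then $|Q(\omega)|=|\sin k\theta|\le1$. At $\omega_j$ one has $\theta=\pi/2k$, and hence $Q(\omega_j)=s_j$. $\square$

## III. RESOLUTION ANALYSIS

Let $S=\mathrm{diag}(s_1,\dots,s_P)$. Let $G_m$ be the Gram matrix of the $P$ sinusoids over a centered window of $m$ samples:

$$(G_m)_{jk}=\frac{\sin(m(\omega_j-\omega_k)/2)}{\sin((\omega_j-\omega_k)/2)},\qquad (G_m)_{jj}=m.$$

*Proposition 1:* Let $N_1$ be the smallest positive integer $N$ such that

$$P\le2N\quad\text{and}\quad S\,G_m\,S^*\preceq G_{m+2N},\qquad m=\lceil 2N/3\rceil. \tag{4}$$

Then, for every signal $\mu_o$,

$$N_1\le N_o\le5N_1 .$$

For the closed-form expression, extend the data by $\omega_{j+P}=\omega_j+2\pi$ and $s_{j+P}=s_j$, and regard $s$ as the function $\omega_j\mapsto s_j$. Define

$$\sigma=\max_{1\le k<P}\ \max_j\ \big(k!\,|s[\omega_j,\dots,\omega_{j+k}]|\big)^{1/k},\qquad \tau_o=\max(\sigma,P), \tag{5}$$

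with $\sigma=0$ if $P=1$.

*Proposition 2:* Let $\tau\ge\tau_o$. Let $K\in\{1,\dots,P\}$ be the largest integer such that some closed arc of length $K/\tau$ contains at least $K$ frequencies. Then

$$\tau_o/2\le N_o\le C\,\tau\sqrt{\log 2K}. \tag{6}$$

In particular, $N_o\le C\tau_o\sqrt{\log2P}$. For arbitrarily large $P$, there are signals with $N_o\ge c\,\tau_o\sqrt{\log P}$.

The lower bound in (6) follows at once from Lemma 1 and (3). Both upper bounds are obtained by building a bounded interpolant and applying Lemma 2. For Proposition 1, the interpolant comes from a contraction. For Proposition 2, we split the frequencies into clusters, interpolate on each cluster, and join the pieces with a polynomial that vanishes at all the frequencies.

*Comments:* The two known regimes are special cases, up to constants. For positive amplitudes, $S=I$ and the matrix inequality always holds, so $N_o$ is of order $P$. If all gaps are at least $\Delta$, the recursion for divided differences gives $k!\,|s[\omega_j,\dots,\omega_{j+k}]|\le(2/\Delta)^k$. One may then take $\tau=2\pi/\Delta$, for which $K=1$, and (6) gives $N_o\le C/\Delta$.

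### A. The Matrix Test

Let $e_m(\omega)$ be the row vector with entries $e^{i\omega t}$, for $t=-(m-1)/2,\dots,(m-1)/2$. Let $V_m$ be the matrix with rows $e_m(\omega_j)$, so that $G_m=V_mV_m^*$.

Suppose that $\mu_o$ is recovered for a given $N$, and let $q\in\mathcal P_N$ be a certificate. Multiplication by $q$ defines a matrix $T$ through

$$e_{m+2N}(\omega)\,T=q(\omega)\,e_m(\omega).$$

By Parseval's identity, $T$ is a contraction. Moreover $V_{m+2N}T=SV_m$, so that

$$SG_mS^*=V_{m+2N}TT^*V_{m+2N}^*\preceq G_{m+2N}.$$

Lemma 1 also gives $P\le2N$. Thus $N_1\le N_o$.

Conversely, assume (4). Douglas' lemma [16] states that $XX^*\preceq YY^*$ implies $X=YT$ for some contraction $T$. Hence $SV_m=V_{m+2N}T$ with $T$ a contraction. Set

$$q(\omega)=\frac1m\,e_{m+2N}(\omega)\,T\,e_m(\omega)^*\ \in\ \mathcal P_{N+m-1}.$$

Since $e_{m+2N}(\omega_j)T=s_je_m(\omega_j)$, we have $q(\omega_j)=s_j$. The Cauchy–Schwarz inequality gives $\|q\|^2\le(m+2N)/m\le4$.

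Lemma 2 now provides a certificate of degree at most $3(N+m-1)\le5N$. Since $P\le5N$, Lemma 1 gives $N_o\le5N$. This proves Proposition 1. $\square$

### B. Clusters

We turn to the upper bound in (6). Let $\Lambda\subset\mathbb R$ be the periodic set of frequencies, which we call nodes, and put $D=700\tau$. Call a bounded open interval $J$ *heavy* if it contains more than $D|J|$ nodes. Let $O$ be the union of the heavy intervals. The connected components of $O$ are the *clusters*.

Suppose that an interval $I$ is a finite union of heavy intervals. Some subfamily has the same union and covers each point at most twice. Therefore

$$D|I|/2\le\#(\Lambda\cap I)\le P(1+|I|/2\pi),$$

which forces $|I|\le1/349$. By exhaustion, the same bounds hold for every cluster.

A closed interval $J$ that is not contained in $O$ has at most $D|J|$ nodes, since otherwise a slight enlargement of $J$ would be heavy. Consequently, the number $K_I$ of nodes in a cluster $I$ satisfies

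$$D|I|/2\le K_I\le D|I|,\qquad K_I\le K. \tag{7}$$

The last inequality holds because $|I|\le K_I/\tau$.

Let $r(x)$ be the distance from $x$ to $\mathbb R\setminus O$. This function is 1-Lipschitz. Every point at distance less than $1/D$ from a node lies in $O$. Together with the preceding facts, this gives

$$\frac1D\le r(\lambda)\le\frac KD\quad(\lambda\in\Lambda),\qquad \#(\Lambda\cap[x-R,x+R])\le2D\max(R,r(x)). \tag{8}$$

Let $p_I$ be the algebraic polynomial of degree less than $K_I$ that interpolates $s$ at the nodes of $I$. We claim that

$$|p_I(x+iy)|\le\sqrt2\,e^{2D|y|}\qquad(x\in\bar I,\ y\in\mathbb R). \tag{9}$$

This is the step that uses $|s_j|=1$.

Let $x_I$ be the center of $I$, and let $R=K_I/\tau\ge350|I|$. On the circle $|z-x_I|=R$, Newton's formula and (5) give

$$|p_I(z)|\le\sum_{k\ge0}\frac{(2R\tau)^k}{k!}=e^{2K_I}.$$

The polynomial $H(z)=p_I(z)\overline{p_I(\bar z)}-1$ vanishes at the $K_I$ nodes of $I$, and it is bounded by $2e^{4K_I}$ on this circle. Apply the maximum principle to $H(z)/\prod_{\lambda\in\Lambda\cap I}(z-\lambda)$. For real $x$ with $|x-x_I|\le|I|$, we obtain

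$$|H(x)|\le2e^{4K_I}\Big(\frac{3|I|/2}{R/2}\Big)^{K_I}\le2\Big(\frac{3e^4}{350}\Big)^{K_I}\le1.$$

Thus $|p_I|\le\sqrt2$ on $[x_I-|I|,\,x_I+|I|]$.

A polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $e^{k|\beta|}$ at $w=\cos(\alpha+i\beta)$ [20]. If $|\Re w|\le1/2$, then $|\sin\alpha|\ge1/2$, and hence $|\beta|\le2|\Im w|$. Taking $w=(x+iy-x_I)/|I|$ and using (7) proves (9).

### C. An Annihilating Polynomial

*Lemma 3:* There exist a number $\rho$ with $100D\le\rho\le CD\sqrt{\log2K}$, and a polynomial $B\in\mathcal P_{\pi\rho}$, with the following properties.

1. The zeros of $B$ are real and simple, they include $\Lambda$, and $\|B\|\le C$.
2. For each cluster $I$, there are points $a_I<b_I$ in $\bar I$, within $2/\rho$ of its left and right ends respectively, such that

$$|B(a+iy)|\ge c\,e^{\rho|y|/6}\qquad(a\in\{a_I,b_I\},\ y\in\mathbb R). \tag{10}$$

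*Proof:* We first spread out each node. We then add zeros to compensate for the resulting density.

*Step 1: a kernel.* The function $f(x)=\frac12\log(1+x^{-2})$ has Fourier transform $\pi(1-e^{-|\xi|})/|\xi|$. Fix a smooth even cutoff $\chi$, with values in $[0,1]$, supported in $[-1,1]$ and equal to one near zero. Put $u_0=\chi f$, and define $\kappa_0$ by

$$\hat\kappa_0(\xi)=1-|\xi|\,\hat u_0(\xi)/\pi. \tag{11}$$

The function $f-u_0$ is smooth, and it is integrable together with all its derivatives. Hence $\hat\kappa_0$ is integrable and $\kappa_0$ is bounded. Away from the origin, the multiplier $|\xi|$ has kernel $-1/(\pi x^2)$, so that

$$\kappa_0(x)=\pi^{-2}\int \frac{u_0(t)}{(x-t)^2}\,dt\qquad(|x|>1).$$

It follows that $|\kappa_0(x)|\le C/(1+x^2)$ and $\int\kappa_0=1$.

*Step 2: spreading the nodes.* Let $\epsilon=\frac12(\log_22K)^{-1/2}$ and $\ell_\lambda=\epsilon\,r(\lambda)$. Define the periodic functions

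$$u(x)=\sum_{\lambda\in\Lambda}u_0\Big(\frac{x-\lambda}{\ell_\lambda}\Big),\qquad \kappa(x)=\sum_{\lambda\in\Lambda}\frac1{\ell_\lambda}\,\kappa_0\Big(\frac{x-\lambda}{\ell_\lambda}\Big).$$

We have $u\ge0$. If $|x-\lambda|\le\ell_\lambda$, then $r(x)\ge r(\lambda)/2\ge1/(2D)$. Hence $u(x)=0$ whenever $r(x)<1/(2D)$.

To bound $\kappa(x)$, we estimate $\sum_\lambda\ell_\lambda/(\ell_\lambda^2+d_\lambda^2)$, where $d_\lambda=|x-\lambda|$.

By (8), at most $2Dr(x)$ nodes have $d_\lambda\le r(x)/2$. Each of them has $\ell_\lambda\ge\epsilon r(x)/2$. Together they contribute at most $4D/\epsilon$.

The other nodes satisfy $1/D\le r(\lambda)<3d_\lambda$. Consider those among them with $R<d_\lambda\le2R$. If there is one, then $r(x)<4R$, so by (8) there are at most $8DR$. They contribute at most

$$8DR\cdot\frac{\epsilon\min(6R,K/D)}{R^2}=8\epsilon D\min\Big(6,\frac K{DR}\Big).$$

Summing over $R=2^l/(3D)$, $l\ge0$, we obtain

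$$\|\kappa\|\le CD\,(1/\epsilon+\epsilon\log2K)\le CD\sqrt{\log2K}.$$

Let $\rho$ be the smallest number such that $\pi\rho$ is an integer and $\rho\ge\max(100D,2\|\kappa\|)$. The density $w=\rho-\kappa$ lies between $\rho/2$ and $3\rho/2$. Its mass over one period is the integer $2\pi\rho-P$.

The function $L(x)=\log|2\sin(x/2)|$ satisfies $\int_0^{2\pi}L(x)e^{-i\xi x}dx=-\pi/|\xi|$ for every integer $\xi\ne0$. Comparing Fourier coefficients by means of (11) gives

$$\sum_{j=1}^PL(x-\omega_j)+\int_0^{2\pi}L(x-t)\,w(t)\,dt=-u(x)+\text{const}. \tag{12}$$

*Step 3: discretization.* Cut the circle into arcs $J_l$ of $w$-mass one, and let $t_l$ be their centers of mass. The arcs have lengths between $2/(3\rho)$ and $2/\rho$. Each $t_l$ is at distance at least $1/(6\rho)$ from the ends of its arc. Put

$$E(x)=\sum_l\int_{J_l}\big[L(x-t_l)-L(x-t)\big]\,w(t)\,dt .$$

Consider an arc at distance $d\ge1/\rho$ from $x$. In the Taylor expansion about $t_l$, the linear term integrates to zero, and $|L''|\le C/d^2$. The arc therefore contributes $O((\rho d)^{-2})$, and these contributions sum to $O(1)$.

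There are a bounded number of other arcs, and each contributes $\log(\rho|x-t_l|)+O(1)$. Hence $E\le C$ everywhere, and $E\ge-C$ at the ends of the arcs.

By (12), a suitable constant multiple $B$ of

$$\prod_j\sin\frac{x-\omega_j}2\ \prod_l\sin\frac{x-t_l}2$$

satisfies $\log|B|=E-u$. There are $2\pi\rho$ factors, so $B\in\mathcal P_{\pi\rho}$, and $\|B\|\le C$.

Choose $a_I$ and $b_I$ among the ends of the arcs. At these points $r\le2/\rho<1/(2D)$, so $u=0$ and $|B|\ge c$. An arbitrarily small displacement of the $t_l$ makes the zeros simple and preserves these bounds.

*Step 4: growth on vertical lines.* Let $a\in\{a_I,b_I\}$. For real $t$,

$$\Big|\sin\frac{a+iy-t}2\Big|^2=\sin^2\frac{a-t}2+\sinh^2\frac y2 .$$

No factor of $B$ decreases in modulus when $a$ is replaced by $a+iy$.

Suppose that $|y|\le2$. The first $\lfloor\rho|y|/2\rfloor$ points $t_l$ to the right of $a$ lie within $|y|$ of $a$, and each of their factors is multiplied in modulus by at least $\sqrt2$.

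If $|y|>2$, every factor is multiplied in modulus by at least $\cosh(y/2)\ge e^{|y|/5}$. In both cases (10) follows. $\square$

### D. A Bounded Interpolant

Let $m=\lfloor\rho/12\rfloor$ and

$$\phi(z)=\frac12\cot\frac z2\,\Big(\frac{\sin(mz/2)}{m\sin(z/2)}\Big)^2 .$$

This function is $2\pi$-periodic. Its poles are the points of $2\pi\mathbb Z$; they are simple, with residue one. Moreover

$$|\phi(x+iy)|\le\frac{Ce^{m|y|}}{\rho^2|x|^3}\qquad(0<|x|\le\pi). \tag{13}$$

Take one representative of each cluster modulo $2\pi$, and define

$$q(x)=B(x)\sum_I\ \sum_{\substack{\lambda\in(a_I,b_I)\\ B(\lambda)=0}}\frac{p_I(\lambda)}{B'(\lambda)}\,\phi(x-\lambda).$$

The zeros of $B$ cancel the poles, so $q$ is a trigonometric polynomial of degree at most $\pi\rho+m\le4\rho$. By (8), every node of $I$ lies in $(a_I,b_I)$. Hence $q(\omega_j)=s_j$ for all $j$.

Call the points $a_I$ and $b_I$ *cuts*. Fix a real $x$ that is neither a cut nor a zero of $B$, and apply the residue theorem to

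$$\zeta\mapsto p_I(\zeta)\,\phi(x-\zeta)/B(\zeta)$$

in the strip $a_I<\Re\zeta<b_I$. The horizontal sides vanish in the limit, because $B$ grows like $e^{\pi\rho|y|}$.

The contribution of $I$ to $q(x)$ is therefore the sum of two terms. The first is $p_I(x)$ if $x\in(a_I,b_I)$, after reduction modulo $2\pi$, and zero otherwise. The second is $B(x)/(2\pi i)$ times the difference of the integrals along the two vertical lines.

On the line through a cut $a$, the estimates (9), (10) and (13) bound the integrand by $Ce^{-\rho|y|/16}\rho^{-2}\,\mathrm{dist}(x,a)^{-3}$, where distances are taken on the circle. The intervals $(a_I,b_I)$ are disjoint, so

$$|q(x)|\le\sqrt2+C\sum_{\text{cuts }a}\big(\rho\,\mathrm{dist}(x,a)\big)^{-3}. \tag{14}$$

By continuity, this also holds at the zeros of $B$.

Every cluster has length at least $2/D$. The left cuts are therefore at least $1/D\ge100/\rho$ apart, and so are the right cuts.

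Let $|q(x_0)|=\|q\|$. By Bernstein's inequality, $|q|\ge\|q\|/2$ at the three points $x_0$ and $x_0\pm1/(8\rho)$. One of these points is at distance at least $1/(16\rho)$ from every cut. Applying (14) there gives $\|q\|\le C$.

Lemma 2 yields a certificate of degree at most $C\rho$. Since $P\le\rho$, Lemma 1 gives the upper bound in (6).

### E. The Logarithmic Factor Is Needed

Let $P=2^{\nu+1}-1$, with $\nu\ge1$. Place one frequency at zero, with $s=-1$. For $l=1,\dots,\nu$, place $2^l$ frequencies with $s=1$ in $[x_l,\,x_l+P^{-2}]$, where $x_l=2^{l-\nu}$.

A divided difference in (5) vanishes unless it involves a node of $2\pi\mathbb Z$, and it involves at most one such node. In that case its modulus is 2 divided by the product of the distances from that node to the others. For $k<P$, the $k$th nearest node to zero is at distance at least $k/2^{\nu+1}$. Hence $\sigma\le2^{\nu+2}$, and $\tau_o\le3P$.

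Let $N=N_o$, so that $N\ge P/2$. We may assume $N\le P^2/8$, since otherwise the claim is immediate. Let $q\in\mathcal P_N$ be a certificate, and put $g=(1-q)/2$. Then $\|g\|\le1$ and $g(0)=1$.

The interval $I_l=[x_l,\,x_l+2^l/(e^2N)]$ lies in $[x_l,2x_l)$ and contains $k=2^l$ zeros of $g$. By (3),

$$|g(x)|\le\frac{(N|I_l|)^k}{k!}\le e^{-k}\qquad(x\in I_l).$$

Take $y=1/(2N)\le x_1$. Taylor's series and Bernstein's inequality give $|g(iy)|\ge2-\sqrt e$. The function $e^{iNz}g(z)$ is bounded and analytic in the upper half-plane. The Poisson–Jensen inequality therefore gives

$$\log(2-\sqrt e)-\frac12\ \le\ \frac1\pi\int\frac{y\log|g(x)|}{x^2+y^2}\,dx\ \le\ -\sum_{l=1}^\nu\frac{2^l\,y\,|I_l|}{5\pi x_l^2}\ =\ -\frac{\nu\,4^\nu}{10\pi e^2N^2}.$$

Thus $N_o\ge c\,2^\nu\sqrt\nu\ge c\,\tau_o\sqrt{\log P}$. This completes the proof of Proposition 2. $\square$

*Remark 1:* Neither characterization requires solving (2). Condition (4) is an eigenvalue test of size $P$, whatever the value of $N$, and (5) is read from a table of divided differences.

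## IV. EXTENSION TO NOISY OR IRREGULARLY SAMPLED DATA

The quantity $N_o$ also gives sufficient conditions in two other settings. No separation is assumed in either.

### A. Noisy Samples

Let $\Pi_m$ be the orthogonal projector onto the span of the vectors $e_m(\omega_j)^*$, and define

$$v_m(\omega)=\frac1m\,\|\Pi_me_m(\omega)^*\|_2^2 .$$

The function $1-v_m$ is the noiseless MUSIC null spectrum. When $m>P$, it vanishes only at the $\omega_j$.

*Proposition 3:* Assume $N\ge2N_o$, and let $M$ be the largest power of two not exceeding $N/2+1$. Let $b=A\mu_o+\xi$, where $\xi$ is white circular Gaussian noise of variance $\eta^2$. If $h\ge36\,\eta\sqrt{n\log n}$ and $\hat\mu$ is an optimum of (1), then

$$\mathbb E\Big[\|A\hat\mu-A\mu_o\|_2^2+h\int(1-v_M)\,d|\hat\mu|\Big]\le\frac{CPh^2}{n}.$$

For the smallest admissible $h$, the mean square error per sample is $O(\eta^2P\log n/n)$. This is the rate obtained in [5] for separated frequencies. An estimator different from (1) attains it for all signals, up to additional logarithmic factors [21]. The dyadic treatment of the window edges below is inspired by that work, and (15) is a standard argument [22].

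*Proof:* Let $q=A^*y$ be any certificate in $\mathcal P_N$, and put $d=A\hat\mu-A\mu_o$. Then

$$\|\hat\mu\|_1-\|\mu_o\|_1\ge\Re(y^*d)+\int(1-|q|)\,d|\hat\mu|.$$

Comparing the values of (1) at $\hat\mu$ and at $\mu_o$ gives

$$\tfrac12\|d\|_2^2+h\int(1-|q|)\,d|\hat\mu|\le\Re\big((\xi-hy)^*d\big).$$

Consequently

$$\tfrac14\|d\|_2^2+h\int(1-|q|)\,d|\hat\mu|\le\|\xi-hy\|_2^2. \tag{15}$$

We now choose $q$ as a function of the noise.

The polynomial $v_m$ belongs to $\mathcal P_{m-1}$, takes values in $[0,1]$, equals one at the $\omega_j$, and has mean at most $P/m$. Moreover $v_{2m}\le v_m$, because the range of $\Pi_{2m}$ is contained in that of $\Pi_m\oplus\Pi_m$.

Let $m(t)$ be the largest power of two not exceeding $\min(M,\,N-|t|+1)$, and put

$$g_m(\omega)=\sum_{t:\,m(t)=m}\xi_te^{-i\omega t}.$$

With $q_o\in\mathcal P_{N_o}$ a certificate, define

$$q=v_Mq_o+\frac1h\sum_m(1-v_m)\,g_m .$$

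Then $q\in\mathcal P_N$ and $q(\omega_j)=s_j$. Write $q=A^*y$. On the event $\mathcal G=\{\sum_m\|g_m\|\le h/2\}$, we have $1-|q|\ge(1-v_M)/2$, so $q$ is a certificate.

Since $A^*\xi-hq=\sum_mv_mg_m-hv_Mq_o$, Parseval's identity gives

$$\mathbb E\|\xi-hy\|_2^2\le\frac{h^2P}M+\eta^2\sum_t\frac P{m(t)}\le\frac{CPh^2}n .$$

Here we used $n\le8M$ and $\sum_t1/m(t)\le C\log n$. Together with (15), this bounds the contribution of $\mathcal G$.

It remains to treat the complement of $\mathcal G$. Let $n_m$ be the number of terms in $g_m$. We have $n_m\le2m$ for $m<M$, and hence $\sum_m\sqrt{n_m}\le4.5\sqrt n$.

By Bernstein's inequality, $\|g_m\|$ is at most twice the maximum of $|g_m|$ over $4n$ equispaced points. At each point, $|g_m|$ exceeds $2\eta\sqrt{n_m\log n}$ with probability $n^{-4}$. A union bound gives $\Pr(\mathcal G^c)\le4/n^2$.

On $\mathcal G^c$, we apply (15) with the certificate $v_Mq_o$. The right side is at most $2\|\xi\|_2^2+2h^2P/M$. By the Cauchy–Schwarz inequality, $\mathbb E[\|\xi\|_2^2\,1_{\mathcal G^c}]\le C\eta^2$. The result follows. $\square$

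### B. Irregular Samples

*Proposition 4:* There is an absolute constant $C_0$ with the following property. Suppose that all the $\omega_j$ lie in $[-1,1]$, and restrict (2) to measures on $[-1,1]$. Let the sampling instants be any finite set of reals, with consecutive gaps at most one, that extends at least from $-C_0N_o$ to $C_0N_o$. Then $\mu_o$ is the unique optimum for its noiseless samples.

*Proof:* Let $\mathcal V$ be the span of the functions $e^{-i\omega t}$, where $t$ runs over the sampling instants. Put $d=N_o+2P\le5N_o$. With $q_o\in\mathcal P_{N_o}$ a certificate, define

$$\beta(\omega)=\prod_j\sin^2\frac{\omega-\omega_j}2,\qquad Q=(1-\beta)\,q_o\in\mathcal P_d .$$

Let $U$ be the set of complex points within $1/4$ of $[-1,1]$, and let $\|\cdot\|_U$ be the maximum modulus on $U$.

Let $k=C_1d$, where the absolute integer $C_1$ is chosen large enough below, and set $C_0=5(1+C_1)$. For each integer $t$ with $|t|\le d$, approximate $e^{-i\omega t}$ by Lagrange interpolation in the time variable, using the $k$ nearest sampling instants on each side of $t$. On $U$, the error is at most

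$$\frac{(k!)^2}{(2k)!}\,(5/4)^{2k}\,e^{(d+k)/4}.$$

This defines a linear map $\mathcal R:\mathcal P_d\to\mathcal V$ such that

$$\|\mathcal Rf-f\|_U\le C^d(2/3)^k\|f\|. \tag{16}$$

For $g$ analytic on $U$, let $\mathcal Hg\in\mathcal P_d$ be the polynomial in $z=e^{i\omega}$, of degree less than $2P$, that matches $g$ and $g'$ at the $\omega_j$. Newton's formula in the variable $z$, with Cauchy's integral for the divided differences, gives $\|\mathcal Hg\|+\|\mathcal Hg\|_U\le C^P\|g\|_U$.

For $C_1$ large, $\mathcal H(\mathcal R-I)$ therefore has norm at most $1/2$ on $\mathcal P_d$. Let $f=(I+\mathcal H(\mathcal R-I))^{-1}Q$, so that $\|f\|\le2$. Then

$$\mathcal Rf-Q=(I-\mathcal H)(\mathcal R-I)f.$$

This function vanishes with its derivative at every $\omega_j$, and by (16) it is bounded on $U$ by $C^d(2/3)^k$.

On the boundary of $U$ we have $|\beta|\ge C^{-P}$. For $C_1$ large, the maximum principle applied to $(\mathcal Rf-Q)/\beta$ gives $|\mathcal Rf-Q|\le\beta/2$ on $[-1,1]$.

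Thus $\mathcal Rf\in\mathcal V$ equals $s_j$ at $\omega_j$, and $|\mathcal Rf|\le1-\beta/2$ on $[-1,1]$. As in Lemma 1, $\mu_o$ is optimal and every optimum is carried by the $\omega_j$.

The same construction, applied to an arbitrary $Q\in\mathcal P_d$, shows that $\mathcal V$ interpolates arbitrary values at the $\omega_j$. The corresponding columns are therefore independent, and the optimum is unique. $\square$

## V. EXAMPLES

### A. Two Closely Spaced Sinusoids

For $P=2$, the exact answer can be given. Here $n$ may be even, in which case $N=(n-1)/2$ and the instants $-N,\dots,N$ are half-integers. Lemma 1 and its proof remain valid, with $\mathcal P_N$ the span of the corresponding exponentials.

*Proposition 5:* Two complex sinusoids with distinct frequencies are recovered from $n\ge4$ noiseless regular samples if and only if they are in phase at some real instant of $[-N,N]$.

*Proof:* After a frequency shift and a global rotation, the frequencies are $\pm\delta$ with $0<\delta\le\pi/2$, and the phase factors are $e^{\pm i\psi}$ with $|\psi|\le\pi/2$. The stated condition then reads $|\psi|\le N\delta$.

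Let $q\in\mathcal P_N$ be a certificate, and put $g=\Re(e^{i\psi}q)$. The Bernstein–Szegő inequality $g'^2+N^2g^2\le N^2$ [20] shows that $\arccos g$ is $N$-Lipschitz. Since $g(-\delta)=1$ and $g(\delta)=\cos2\psi$, we get $|\psi|\le N\delta$.

Conversely, suppose that $|\psi|\le N\delta$. Choose a sampling instant $t_0$, with $|t_0|\le N-1$, such that $\theta=\psi-t_0\delta$ satisfies $|\theta|\le\delta$. Put

$$\beta=\frac{\sin\theta}{\sin\delta},\qquad\alpha=\beta^2\,\frac{\cos\delta}{\cos\theta},$$

with $\alpha=0$ if $\delta=\pi/2$. Then $|\alpha|\le|\beta|\le1$. The polynomial

$$q(\omega)=e^{i\omega t_0}\big[\cos\theta+\alpha(\cos\omega-\cos\delta)+i\beta\sin\omega\big]\in\mathcal P_N$$

satisfies $q(\pm\delta)=e^{\pm i\psi}$. Direct expansion gives

$$|q(\omega)|^2=1-(\beta^2-\alpha^2)(\cos\omega-\cos\delta)^2\le1.$$

Since $P=2\le\lceil N\rceil$, Lemma 1 applies. $\square$

In other words, the window must contain a maximum of the beat. If the frequencies differ by $\Delta f\le1/2$ cycles per sample and the phase difference is uniformly distributed, the probability of recovery is exactly $\min(1,(n-1)\Delta f)$.

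Consider the complex, noiseless and gridless counterpart of the simulation in [1, Sec. V-A]. There $n=40$, $\Delta f=1/80$, and the two sinusoids are in phase at the first sample. This signal is recovered, but it lies exactly on the boundary. Had the window started one sample later, exact recovery would fail.

### B. A Cluster With One Phase Error

Let $\omega_j=j\delta$ for $j=1,\dots,P$, with $P\ge2$ and $P\delta\le1$. Let all the phase factors equal one except the first, for which $|s_1-1|=\varphi\le1$.

The recursion for divided differences gives $k!\,|s[\omega_j,\dots,\omega_{j+k}]|\le\varphi(2/\delta)^k$. Moreover $(P-1)!\,|s[\omega_1,\dots,\omega_P]|=\varphi/\delta^{P-1}$. Proposition 2 therefore gives

$$c\Big(P+\frac{\varphi^{1/(P-1)}}\delta\Big)\ \le\ N_o\ \le\ C\Big(P+\frac{\varphi^{1/(P-1)}}\delta\Big)\sqrt{\log2P}.$$

This measures how quickly the benefit of positivity is lost. With $P=11$ and $\varphi=10^{-3}$, the inequality $N_o\ge\sigma$ already forces $N_o\ge1/(2\delta)$. By Proposition 5, any two of these sinusoids would need a window of only about $2\varphi/\delta$ samples, or four if this is larger. Resolution by the $\ell_1$ criterion is thus not a pairwise property.

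## VI. CONCLUDING REMARKS

For noiseless regular samples and a continuous dictionary, the window needed to recover any given sum of complex sinusoids is determined by (4) within a factor 5. It is determined by (5) within a factor of order $\sqrt{\log2P}$, and this order cannot be improved for that formula. Separation and positivity are two ways of keeping the divided differences of the phase factors small.

We have not tried to optimize the constants, and we do not improve the numerical value of the worst-case separation threshold. Propositions 3 and 4 give sufficient conditions only. An exact rule for three or more sinusoids, and a converse for irregular sampling, are left open.
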